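\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On spreading a planar sensor network under correlated shadowing: detection improves for every layout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in the plane cooperate to detect a common shift in their measurements, which are corrupted by Gaussian shadowing with exponentially decaying spatial correlation. Simulations, and an exact formula for sensors on a line, suggest that spreading the network over a larger area improves detection. For a general layout this is not clear, because the optimal detector gives negative weights to some sensors and uses the correlation to cancel noise. We prove that it is true for every layout of two or more sensors. Any dilation strictly lowers the miss probability of the optimal test and of the Generalized Likelihood Ratio (GLR) test, at every false alarm level and sample size. In geometric terms, the magnitude function of every finite subset of the Euclidean plane is increasing. This answers the planar case of a question of Meckes. The analogous statements are known to fail for squared-exponential correlation in the plane and for general metrics of negative type. The proof compares the optimal weights with the best nonnegative weights, and reduces the problem to one weighted inequality for the operator $(1-\Delta)^2$ around a single sensor.
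\end{abstract}

\section{Introduction}
Cooperative spectrum sensing is limited by shadowing. Nearby receivers are blocked by the same obstacles, so their errors are correlated and do not average out. In the standard model the correlation between receivers at distance $d$ is $e^{-d/d_0}$ \cite{Gudmundson}. The natural remedy is to move the receivers apart.

Maya and Rey Vega \cite{MRV} used this model to compare the GLR test with a fully-distributed test built from the marginal distributions, called L-MP. They end their numerical study by observing that every detector they tried did better when the same number of nodes occupied a larger square. They relate this to the analysis of sensors on a line in \cite{GS}. Here we ask whether the benefit of spreading is a property of typical layouts or of all of them.

The difficulty is that correlation is not always harmful. A sensor surrounded by others can serve as a noise reference, and the optimal detector then subtracts its reading. Spreading the network makes such a reference less useful. One has to show that this loss never exceeds the gain, however many sensors there are and however they cluster.

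\subsection{Previous results in the literature}
For a common shift, performance is governed by the number $\ve 1^T\mat R^{-1}\ve 1$, where $\mat R$ is the correlation matrix. Spatial statisticians call it the effective sample size \cite{VO}. For exponential correlation it is the \emph{magnitude} of the set of sensor positions, in the sense of Leinster \cite{Leinster}, and its dependence on the dilation factor is the \emph{magnitude function}.

On a line, the magnitude equals $1+\sum_k\tanh(d_k/2)$, where the $d_k$ are the gaps between consecutive points \cite{LW}. The case of equal gaps is the one studied in \cite{GS}. Monotonicity is immediate from this formula. It is also immediate whenever the optimal weights are nonnegative, which for a fixed layout happens at all sufficiently large scales \cite{Leinster}.

Meckes \cite{Meckes} identified magnitude in $\R^n$ with a Sobolev capacity. He proved that dilation by $t\ge1$ multiplies it by a factor between $1/t$ and $t^n$, and that it is monotone up to a constant depending on $n$. After Theorem 5.4 of that paper he asked whether it is nondecreasing. Leinster and Meckes \cite{LM} raised the question for all metric spaces of negative type.

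Two recent counterexamples show that positive definiteness alone cannot give the answer. Gomi and Tsuji \cite{GT} found negative type semimetrics with a nonmonotone magnitude function. In sensing terms, their examples include four planar sensors with correlation $e^{-d^2}$. Pendyala \cite{Pendyala} found a metric of strict negative type on fourteen points with the same behavior. Neither result covers exponential correlation in the Euclidean plane.

\subsection{Contributions and results}
We prove that the magnitude function of every planar layout with at least two points has a positive derivative at every scale (Theorem \ref{th:main}). There is no assumption on the number of sensors, their separation or the signs of the weights. It follows that spreading improves the whole operating characteristic of the optimal test and of the GLR test (Corollary \ref{cor:roc}). It also follows that the magnitude function of every compact planar set is nondecreasing (Corollary \ref{cor:region}), which settles the question of \cite{Meckes} for $n=2$.

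The proof rests on an identity for the derivative. The identity has one quadratic form for each sensor, with a \emph{nonnegative} coefficient, and a remainder that can be estimated separately. The same form appears at every sensor, so a single inequality handles all layouts.

Several tools are borrowed. The Sobolev description of magnitude, and the comparison with its nonnegative version (the maximum diversity), come from \cite{Meckes}. Weighted positivity of a fourth-order operator in $\R^3$, proved through spherical harmonics, is in the spirit of Mayboroda and Maz'ya \cite{MM}. Truncation of potentials is a classical device \cite{AH}.

Sec. II gives the model and Sec. III the statistics. Sec. IV states the theorem and derives it from three lemmas. Sec. V draws the consequences for spectrum sensing, and Sec. VI concludes. The lemmas are proved in the appendices.

\subsubsection*{Notation}
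Bold letters denote vectors and matrices, and $\ve 1$ is the all-ones vector. We write $a_+=\max(a,0)$. The plane is identified with $\R^2\times\{0\}\subset\R^3$, and $H^2$ is the real Sobolev space $H^2(\R^3)$. A function $F$ of $r\ge0$ also denotes the radial function $F(|\ve x|)$. Its translate to the position $\ve y_k$ of sensor $k$ is $F_k(\ve x)=F(r_k)$, where $r_k=|\ve x-\ve y_k|$. We use throughout
\begin{equation}
K(r)=e^{-r},\qquad B(r)=\frac{r}{e^r-1},\qquad \psi(r)=re^{-r}=B(r)\,(1-K(r)),
\label{eq:KB}
\end{equation}
with $B(0)=1$.

\section{Model}
A layout is a set $A=\{\ve y_1,\dots,\ve y_N\}\subset\R^2$ of $N\ge2$ distinct points. Lengths are measured in units of the correlation distance $d_0$, and $d_{jk}=|\ve y_j-\ve y_k|$. The dilated layout $tA$, $t>0$, has the positive definite correlation matrix $(\mat R_t)_{jk}=e^{-td_{jk}}$. The network collects $L$ independent vectors and tests
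\begin{equation}
\Hip_0:\ \ve z_l\sim\N(\ve 0,\sigma^2\mat R_t),\qquad
\Hip_1:\ \ve z_l\sim\N(\mu\ve 1,\sigma^2\mat R_t),\qquad l=1,\dots,L,
\label{eq:test}
\end{equation}
where $\mu\ne0$. We define
\begin{equation}
M(tA)=\ve 1^T\mat R_t^{-1}\ve 1,\qquad \delta^2(t)=L\mu^2M(tA)/\sigma^2 .
\label{eq:M}
\end{equation}

A common shift describes a network that is small compared with its distance to the transmitter, as in \cite{GS}. In the simulations of \cite{MRV} the mean also varies with the path loss. Keeping it common isolates the effect of the correlation. Some restriction on the mean is necessary: for two sensors with mean vector $(1,0)^T$, the analogue of $M(tA)$ is $(1-e^{-2td_{12}})^{-1}$, which decreases in $t$.

\section{Statistics under study}
\subsection{The optimal, GLR and L-MP statistics}
Let $\hat{\ve\mu}$ be the sample mean. The Neyman--Pearson statistic for (\ref{eq:test}) is $\operatorname{sign}(\mu)\,\ve w^T\hat{\ve\mu}$, with weights $\ve w=\mat R_t^{-1}\ve 1$. It is a sum of local terms, so one run of average consensus computes it once each node has its weight. If $\Phi$ is the standard normal distribution function, its miss and false alarm probabilities satisfy
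\begin{equation}
P_\text{md}=\Phi\big(\Phi^{-1}(1-P_\text{fa})-\delta(t)\big).
\label{eq:roc}
\end{equation}

The GLR test of \cite{MRV} treats the whole mean vector as unknown. With known covariance its statistic is $L\hat{\ve\mu}^T\mat R_t^{-1}\hat{\ve\mu}/\sigma^2$, which has a chi-square law with $N$ degrees of freedom. With unknown covariance and $L>N$, it uses the maximum likelihood estimate $\hat{\mat C}$, and $\frac{L-N}{N}\hat{\ve\mu}^T\hat{\mat C}^{-1}\hat{\ve\mu}$ has an $F$ law with $N$ and $L-N$ degrees of freedom \cite{Anderson}. In both cases the law is central under $\Hip_0$ and has noncentrality $\delta^2(t)$ under $\Hip_1$.

The L-MP statistic is $L|\hat{\ve\mu}|^2/\sigma^2$. Its deflection coefficient is $LN\mu^2/(\sqrt2\sigma^2\|\mat R_t\|_F)$ \cite{MRV}, which increases in $t$ because the entries of $\mat R_t$ decrease. The question is therefore about the other tests, that is, about $M(tA)$.

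By rescaling it suffices to study $t=1$. From now on $\mat R=\mat R_1$ and $\ve w=\mat R^{-1}\ve 1$. Differentiating (\ref{eq:M}) gives
\begin{equation}
Q:=\frac{d}{dt}M(tA)\Big|_{t=1}=\sum_{j,k}w_jw_k\,\psi(d_{jk}).
\label{eq:Q}
\end{equation}
The matrix $(\psi(d_{jk}))$ has zero diagonal, so it is indefinite, and the weights can be negative. For example, take the vertices and the center of an equilateral triangle. As the triangle shrinks, the weight of the center tends to $(3-2\sqrt3)/(6-2\sqrt3)<0$.

\subsection{The best nonnegative weights}
Let $\ve\nu$ maximize $2\,\ve 1^T\ve\nu-\ve\nu^T\mat R\ve\nu$ over vectors with nonnegative entries. These are the weights of the best linear detector that subtracts no reading. The optimality conditions are
\begin{equation}
(\mat R\ve\nu)_k\ge1\ \text{ for all }k,\qquad (\mat R\ve\nu)_k=1\ \text{ for }k\in\mathcal S:=\{k:\nu_k>0\}.
\label{eq:kkt}
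\end{equation}
Since $N\ge2$, they force $\mathcal S$ to have at least two elements. Hence
\begin{equation}
Z:=\sum_{j,k}\nu_j\nu_k\,\psi(d_{jk})>0 .
\label{eq:Z}
\end{equation}

\section{Performance analysis}
\subsection{Theoretical results for general layouts}
\begin{theorem}
\label{th:main}
For every layout $A\subset\R^2$ we have $Q\ge Z/800>0$. Consequently $M(tA)$ is strictly increasing in $t\in(0,\infty)$.
\end{theorem}

We work in $\R^3$, where $K$ is the fundamental solution of a differential operator. Let $\D=1-\Delta$, and equip $H^2$ with the inner product and norm
\[
\ip{\phi}{\chi}=\int_{\R^3}\D\phi\;\D\chi,\qquad \|\phi\|^2=\ip{\phi}{\phi}.
\]
The function $\D K=2e^{-r}/r$ is $8\pi$ times the Green function of $\D$. Therefore
\begin{equation}
\ip{K_k}{\phi}=8\pi\,\phi(\ve y_k),\qquad \phi\in H^2.
\label{eq:rep}
\end{equation}
Multiplication by $K_k$ or by $B_k$ is bounded on $H^2$. Indeed, these functions are bounded and Lipschitz with square integrable second derivatives, and $H^2\subset L^\infty$. Define
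\begin{equation}
u=\sum_k\nu_kK_k,\qquad g=\sum_k(w_k-\nu_k)K_k,\qquad h=(u-1)_+ .
\label{eq:ugh}
\end{equation}
On $A$ we have $u+g=1$ and $u\ge1$. At $\ve y_k$ with $k\in\mathcal S$ we have $u=1$ and $g=0$.

The first lemma limits how much nonnegative weight can lie near any point. Its proof is the only place where planarity is used directly.

\begin{lemma}
\label{lem:density}
For all $\ve x,\ve\xi\in\R^3$,
\[
u(\ve x)\le1.52,\qquad
\sum_k\nu_k\Big(1+\frac{r_k}2\Big)^2e^{-r_k}\le5.1,\qquad
\sum_k\nu_k\big((\ve x-\ve y_k)\cdot\ve\xi\big)^2e^{-r_k}\le4.34\,|\ve\xi|^2 .
\]
\end{lemma}

The second lemma controls the amount by which $u$ exceeds one.

\begin{lemma}
\label{lem:over}
The function $h^2$ belongs to $H^2$, and $\|h^2\|^2\le1.42\,\pi Z$.
\end{lemma}

The third lemma concerns one sensor at the origin and does not involve the layout.

\begin{lemma}
\label{lem:single}
For all $g,p\in H^2$ with $g(\ve 0)=p(\ve 0)=0$,
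\begin{multline}
\ip{p}{Bp}+\tfrac32\big(\ip{g}{Bp}-\ip{p}{Bg}\big)+\tfrac32\ip{g}{Bg}-\ip{g}{Kg}\\
\ge\int_{\R^3}K\Big[\tfrac14(\D g)^2-0.92\,(\ve x\cdot\nabla g)^2-0.78\Big(1+\frac r2\Big)^2g^2\Big].
\label{eq:single}
\end{multline}
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}
\subsubsection{An identity for the derivative}
Let $\ve v=\ve w-\ve\nu$. By (\ref{eq:rep}), $\ip{g}{\phi}=8\pi\sum_jv_j\phi(\ve y_j)$, so this pairing depends only on the values of $\phi$ on $A$. Expanding (\ref{eq:Q}),
\begin{equation}
Q=Z+2\sum_{k\in\mathcal S}\nu_k\sum_jv_j\psi(d_{jk})+\sum_{j,k}v_jv_k\psi(d_{jk}).
\label{eq:expand}
\end{equation}

For $k\in\mathcal S$ put $b_k=u-K_k$. Then $b_k(\ve y_k)=0$, and $g+b_k=1-K_k$ on $A$. By (\ref{eq:KB}), $B_k(g+b_k)=\psi_k$ on $A$, and so
\[
8\pi\sum_jv_j\psi(d_{jk})=\ip{g}{B_kg}+\ip{g}{B_kb_k}.
\]
The function $b_k$ is a combination of the $K_j$ with $j\in\mathcal S$. At the corresponding points $g=0$ and $B_kb_k=\psi_k$. Thus (\ref{eq:rep}) also gives
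\begin{equation}
\ip{b_k}{B_kg}=0,\qquad \ip{b_k}{B_kb_k}=8\pi\sum_j\nu_j\psi(d_{jk}),\qquad
\sum_{k\in\mathcal S}\nu_k\ip{b_k}{B_kb_k}=8\pi Z .
\label{eq:b}
\end{equation}

A direct computation shows that $\D(K+\psi)=4K$. Hence the last term of (\ref{eq:expand}) satisfies
\[
8\pi\sum_{j,k}v_jv_k\psi(d_{jk})=4\int g\,\D g-\|g\|^2=4\int(g^2+|\nabla g|^2)-\|g\|^2 .
\]
On $A$ we have $g=1-u=-h$, and therefore $g=ug+h^2$ on $A$. Pairing with $g$ distributes the negative term among the sensors:
\[
\|g\|^2=\sum_{k\in\mathcal S}\nu_k\ip{g}{K_kg}+\ip{g}{h^2}.
\]
Substituting these formulas in (\ref{eq:expand}), we obtain
\begin{equation}
8\pi Q=\sum_{k\in\mathcal S}\nu_kE_k+4\int(g^2+|\nabla g|^2)-\ip{g}{h^2},
\label{eq:identity}
\end{equation}
where
\[
E_k=\ip{b_k}{B_kb_k}+2\ip{g}{B_kb_k}+2\ip{g}{B_kg}-\ip{g}{K_kg}.
\]

\subsubsection{Estimate of the terms}
Let $c=4/(3+\sqrt2)$, so that $c\,(\tfrac32+\tfrac1{\sqrt2})=2$. For $k\in\mathcal S$, apply Lemma \ref{lem:single} with origin $\ve y_k$ to $g$ and $p=c\,b_k+g/\sqrt2$. Both vanish at $\ve y_k$. Because $\ip{b_k}{B_kg}=0$, the left side of (\ref{eq:single}) equals $E_k-(1-c^2)\ip{b_k}{B_kb_k}$.

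Multiply by $\nu_k$ and sum. Use (\ref{eq:b}) and Lemma \ref{lem:density} with $\ve\xi=\nabla g(\ve x)$. Since $0.92\cdot4.34<4$ and $0.78\cdot5.1<4$,
\[
\sum_{k\in\mathcal S}\nu_kE_k\ge8\pi(1-c^2)Z+\tfrac14\int u\,(\D g)^2-4\int(g^2+|\nabla g|^2).
\]
The function $\D(h^2)$ vanishes almost everywhere outside $\{u>1\}$, so
\[
\ip{g}{h^2}\le\tfrac14\int u\,(\D g)^2+\|h^2\|^2 .
\]
Insert both bounds in (\ref{eq:identity}) and use Lemma \ref{lem:over}. As $8(1-c^2)=1.4309\ldots$,
\[
8\pi Q\ge8\pi(1-c^2)Z-\|h^2\|^2\ge(1.43-1.42)\,\pi Z .
\]
This is $Q\ge Z/800$. Applying it to the layout $tA$ shows that $M(tA)$ has a positive derivative at every $t>0$. \hfill$\square$

\section{Application to spectrum sensing}
\begin{corollary}
\label{cor:roc}
Fix a planar layout, a sample size $L$ and a false alarm probability in $(0,1)$. In the problem (\ref{eq:test}), the miss probability is strictly decreasing in $t$ for the Neyman--Pearson test, for the GLR test with known covariance and, if $L>N$, for the GLR test with unknown covariance.
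\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, $\delta(t)$ is strictly increasing. The first case follows from (\ref{eq:roc}). For the GLR tests the null laws, and hence the thresholds, do not depend on $t$. The upper tail probabilities of the noncentral chi-square and $F$ laws are strictly increasing in the noncentrality.
\end{proof}

For a common shift, the improvement seen in \cite{MRV} therefore holds for the GLR test layout by layout and for every dilation factor. Only the ratio of distances to $d_0$ enters the model. So the corollary also says that, for fixed positions and variance, a shorter correlation distance is always favorable.

The conclusion is not tied to these tests. When the covariance is known, $\ve w^T\hat{\ve\mu}/M(tA)$ is sufficient for $\mu$ and has law $\N(\mu,\sigma^2/(LM(tA)))$. By Theorem \ref{th:main}, the statistic of a compact network can be simulated by adding independent noise to that of any dilated copy. The dilated network is thus at least as good in every decision problem about $\mu$.

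Finally, consider the limit of dense deployment studied on a segment in \cite{GS}. For a nonempty compact region $\Omega\subset\R^2$, let $M(\Omega)$ be the supremum of $M(A)$ over finite $A\subset\Omega$. Through (\ref{eq:M}) and (\ref{eq:roc}), it gives the lowest miss probability that any number of sensors in $\Omega$ can approach. It is finite and equals the magnitude of $\Omega$ \cite{Meckes}.

\begin{corollary}
\label{cor:region}
For every nonempty compact $\Omega\subset\R^2$, the magnitude function $t\mapsto M(t\Omega)$ is nondecreasing.
\end{corollary}
\begin{proof}
It is the supremum of the nondecreasing functions $M(tA)$ over finite $A\subset\Omega$.
\end{proof}

For a star-shaped region this follows from inclusion. The corollary also covers curves, disconnected regions and regions with holes.

\section{Concluding remarks}
Under exponentially correlated shadowing, dilating a planar network always improves the detection of a common shift, even when the optimal detector uses the correlation to cancel noise. Equivalently, magnitude functions are monotone in the Euclidean plane.

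The constant $1/800$ is only what is left after the estimates, and we have not tried to optimize it. The identity (\ref{eq:identity}) and Lemma \ref{lem:single} hold for layouts in $\R^3$ too. However, the proof of Lemma \ref{lem:density} gives larger constants there, and the argument does not close. We make no claim in dimension three or higher. For applications, a natural next question is which slowly varying mean profiles, such as those produced by path loss, share the property.

\appendices
\section{Proof of Lemma \ref{lem:density}}
For functions on the plane let $\|\phi\|_*^2=\frac1{2\pi}\int_{\R^2}\phi\,(1-\Delta)^{3/2}\phi$. The planar Fourier transform of $K$ is $2\pi(1+|\ve\omega|^2)^{-3/2}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_ka_k\phi(\ve y_k)\Big)^2\le\ve a^T\mat R\ve a\,\|\phi\|_*^2\qquad\text{for all }\ve a\in\R^N.
\]
Take $a_k=\nu_k\phi(\ve y_k)$. From $2\phi(\ve y_j)\phi(\ve y_k)\le\phi(\ve y_j)^2+\phi(\ve y_k)^2$ and (\ref{eq:kkt}) we get $\ve a^T\mat R\ve a\le\sum_k\nu_k\phi(\ve y_k)^2$. Hence
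\begin{equation}
\sum_k\nu_k\phi(\ve y_k)^2\le\|\phi\|_*^2 .
\label{eq:schur}
\end{equation}

Write $\rho=|\ve y|$ and let $\ve n$ be a unit vector in the plane. We use three test functions:
\[
\phi_0=e^{-\rho/2},\qquad \phi_1=(\ve n\cdot\ve y)e^{-\rho/2},\qquad \phi_2=(1+\rho/2)e^{-\rho/2}.
\]
In Fourier variables, with $s=1+4|\ve\omega|^2$,
\[
\|\phi_0\|_*^2=\frac14\int_1^\infty\frac{(3+s)^{3/2}}{s^3}\,ds=\frac{11}8+\frac{\sqrt3}{16}\log(2+\sqrt3)<1.52 .
\]
Since $(1+s)^{3/2}\le1+\frac32s+\frac38s^2$ for $s\ge0$, we have $\|\phi\|_*^2\le\frac1{2\pi}\int\big(\phi^2+\frac32|\nabla\phi|^2+\frac38(\Delta\phi)^2\big)$. This gives
\[
\|\phi_1\|_*^2\le3+\tfrac32\cdot\tfrac34+\tfrac38\cdot\tfrac9{16}<4.34,\qquad
\|\phi_2\|_*^2\le\tfrac92+\tfrac32\cdot\tfrac38+\tfrac38\cdot\tfrac3{32}<5.1 .
\]

By translation and reflection we may assume $\ve x=(0,0,\zeta)$ with $\zeta\ge0$, so that $r_k^2=|\ve y_k|^2+\zeta^2$. The functions $\phi_0$ and $\phi_2$ decrease in $\rho$, so the first two claims follow from (\ref{eq:schur}).

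For the third claim let $|\ve\xi|=1$. As a function of $\ve y$, the product $(\ve x-\ve y)\cdot\ve\xi$ is the constant $\zeta\xi_3$ plus a linear function of slope $(1-\xi_3^2)^{1/2}$. Even and odd functions are orthogonal for $\|\cdot\|_*$. If $\zeta\le1.6$, use $r_k\ge|\ve y_k|$ and apply (\ref{eq:schur}) to $((\ve x-\ve y)\cdot\ve\xi)e^{-\rho/2}$. The sum is at most $\max(1.52\,\zeta^2,4.34)=4.34$.

If $\zeta>1.6$, use $r_k\ge0.6\zeta+0.8|\ve y_k|$ and the test function $((\ve x-\ve y)\cdot\ve\xi)e^{-0.4\rho}$. We have $\|\phi(\cdot/\lambda)\|_*\le\lambda\|\phi\|_*$ for $\lambda\ge1$. With $\lambda=1.25$, the sum is at most
\[
e^{-0.6\zeta}\max\big(1.25^2\cdot1.52\,\zeta^2,\ 1.25^4\cdot4.34\big)\le\max(3.6,\,4.1).
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lem:over}}
We use the following elementary fact here and in Appendix C:
\begin{equation}
G''\le C\ \text{ on }[a,b],\ C\ge0\quad\Longrightarrow\quad G\ge\min\{G(a),G(b)\}-C(b-a)^2/8\ \text{ on }[a,b].
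\label{eq:chord}
\end{equation}

\subsection{Reduction to pairs of sensors}
The function $u\in H^2$ is Lipschitz and tends to zero at infinity, so $h^2,h^3\in H^2$. Put $W=|\nabla u|^2$. In the next three displays, integrals are over the bounded set $\{u>1\}$. On this set $\D(h^3)=h^3-3h^2\Delta u-6hW$ and $\D(h^2)=h^2-2h\Delta u-2W$.

Since $h(\ve y_k)=0$ for $k\in\mathcal S$, (\ref{eq:rep}) gives $\ip{u}{h^3}=0$. Expand this and integrate by parts the terms $uh^2\Delta u$ and $h^3\Delta u$. The result is
\[
\int\big[uh^3+6h^2W+3h^2(\Delta u)^2+6hW\Delta u\big]=0 .
\]
In the same way,
\[
\|h^2\|^2=\int\big[h^4+8h^2W+4W^2+4h^2(\Delta u)^2+8hW\Delta u\big].
\]
Subtract $\frac43$ times the first identity from the second and use $h\le u$. Also $W\le u^2$, because $\ve\nu$ is nonnegative. We find
\[
\|h^2\|^2\le4\int W^2\le4\int u^2W=4\int\frac{u^3-1}3\,(-\Delta u).
\]

By Lemma \ref{lem:density}, $(u^3-1)_+/3\le1.611\,h$. Moreover $-\Delta u=\sum_k\nu_k(2/r_k-1)K_k$. For $k\in\mathcal S$, (\ref{eq:kkt}) gives $u-1=\sum_j\nu_j(K_j-e^{-d_{jk}})$, and hence $h\le\sum_{j\ne k}\nu_j(K_j-e^{-d_{jk}})_+$. It follows that
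\begin{equation}
\|h^2\|^2\le4\cdot1.611\sum_{j\ne k}\nu_j\nu_kJ(d_{jk}),\qquad
J(d_{jk})=\int_{\R^3}\Big(\frac2{r_k}-1\Big)_+K_k\,\big(K_j-e^{-d_{jk}}\big)_+ .
\label{eq:pairs}
\end{equation}

\subsection{The pair integral}
Let $d=d_{jk}$. In bipolar coordinates the volume element is $(2\pi/d)\,r_jr_k\,dr_j\,dr_k$. Write $r_j=d-\tau$. The triangle inequality gives $r_k\ge\tau$, so
\[
J(d)\le2\pi\,\psi(d)\,\frac{\Gamma(d)}{d^2},\qquad
\Gamma(d)=\int_0^{\min(d,2)}(d-\tau)\,\gamma(\tau)\,d\tau,\qquad
\gamma(\tau)=(e^\tau-1)\int_\tau^2(2-r)e^{-r}dr .
\]
We claim that $\Gamma(d)\le0.11\,d^2$ for all $d>0$.

We have $0\le\gamma(\tau)\le(1+e^{-2})\tau$, so $\Gamma(d)\le0.19\,d^3$. This proves the claim for $d\le\frac12$. For $d\le2$, integration gives
\[
\Gamma(d)=\tfrac12(1-e^{-2})d^2-\tfrac16d^3-1+(1+d)e^{-d}+e^{-2}(e^d-1-d).
\]
At $d=\frac12,1,\frac32,2$, the function $0.11d^2-\Gamma(d)$ exceeds $0.010$, $0.011$, $0.011$ and $0.044$, respectively. Its second derivative is at most $0.22$, and $0.22/32<0.007$. By (\ref{eq:chord}) the claim holds on $[\frac12,2]$. For $d\ge2$ it follows from $\Gamma'(d)=1-5e^{-2}<0.22\,d$.

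Thus $J\le0.22\pi\psi$, and (\ref{eq:pairs}) gives $\|h^2\|^2\le4\cdot1.611\cdot0.22\,\pi Z\le1.42\,\pi Z$. \hfill$\square$

\section{Proof of Lemma \ref{lem:single}}
Both sides of (\ref{eq:single}) are continuous on $H^2\times H^2$. A distribution in $H^{-2}(\R^3)$ supported at the origin is a multiple of the Dirac mass. Hence $C_c^\infty(\R^3\setminus\{\ve 0\})$ is dense among the $H^2$ functions that vanish at the origin. We take $g$ and $p$ in this class, so no boundary terms arise. Below, integrals without a stated domain are over $r\in(0,\infty)$.

\subsection{Two auxiliary functions}
Define
\[
\theta=\frac KB=\int_0^1e^{-sr}ds,\qquad
\eta=-\frac{B'}{2B}=\frac12\Big(\frac1{1-e^{-r}}-\frac1r\Big)=\frac14+\operatorname{Re}\sum_{n\ge1}\frac1{r+2\pi in},
\]
and put $V=1-\eta^2$. The function $\theta$ decreases from $1$ to $0$ and satisfies
\begin{equation}
0\le\theta''\le\tfrac13,\qquad \theta'=-(1-2\eta)\theta,\qquad 2r\eta\theta=1-\theta .
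\label{eq:theta}
\end{equation}
The series gives $|\eta^{(j)}|\le j!\sum_n(2\pi n)^{-j-1}$ for $j\ge1$. The inequality $\eta'\ge0$ is equivalent to $\sinh s\ge s$. The inequality $\eta''\le0$ is equivalent to Lazarevi\'c's inequality $(\sinh s/s)^3\ge\cosh s$ \cite{Mitrinovic}. Therefore
\begin{equation}
\tfrac14\le\eta\le\tfrac12,\qquad 0\le\eta'\le\tfrac1{24},\qquad -\tfrac1{100}\le\eta''\le0,\qquad |\eta'''|\le\tfrac1{240}.
\label{eq:eta}
\end{equation}

\subsection{Separation of variables}
Expand $g$ and $p$ in real orthonormal spherical harmonics. All weights are radial, so different harmonics do not interact. Fix a harmonic of degree $\ell$ and put $\Lambda=\ell(\ell+1)$. Let $\alpha(r)$ and $\beta(r)$ be the coefficients of $g$ and $p$, and set $X=r\alpha$, $Y=r\beta$. Write
\[
[\alpha,\beta]_1=\int(\alpha'\beta'+\alpha\beta),\qquad [X,Y]_2=\int(X-X'')(Y-Y'').
\]
The coefficient of $\D g$ is $(X-X''+\Lambda X/r^2)/r$. Integration by parts shows that this harmonic contributes
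\[
[X,Y]_2+2\Lambda[\alpha,\beta]_1+\Lambda(\Lambda-2)\int\frac{\alpha\beta}{r^2}
\]
to $\ip gp$, and contributes
\[
\int K(X''^2+2X'^2)+2\Lambda\int K\Big(\alpha'^2+\frac{\alpha^2}2-\frac{\alpha^2}r\Big)+\Lambda(\Lambda-2)\int\frac{K\alpha^2}{r^2}
\]
to $\int_{\R^3}K(\D g)^2$. Also $[X,KX]_2=\int K(X''^2+\frac12X^2)$ and $[\alpha,K\alpha]_1=\int K(\alpha'^2+\frac12\alpha^2)$.

We discard the term in $\alpha^2/r$, which has a favorable sign. The contribution of the harmonic to the left side minus the right side of (\ref{eq:single}) is then at least $I_2+2\Lambda I_1+\Lambda(\Lambda-2)I_0$, where
\begin{align*}
I_0&=\int\big[B\beta^2+(\tfrac32B-\tfrac54K)\alpha^2\big]r^{-2},\\
I_1&=[\beta,B\beta]_1+\tfrac32\int B'(\alpha'\beta-\alpha\beta')+\tfrac32[\alpha,B\alpha]_1-\tfrac54\int K(\alpha'^2+\tfrac12\alpha^2),\\
I_2&=[Y,BY]_2+\tfrac32\big([X,BY]_2-[Y,BX]_2\big)+\tfrac32[X,BX]_2\\
&\quad-\int K\big(\tfrac54X''^2+\tfrac12X'^2+\tfrac12X^2\big)+\int K\big(0.92(rX'-X)^2+0.78(1+\tfrac r2)^2X^2\big).
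\end{align*}
We have $\Lambda(\Lambda-2)\ge0$ for every $\ell$, and $I_0\ge0$ because $B\ge K$. It remains to prove that $I_1\ge0$ and $I_2\ge0$.

\subsection{The first-order form}
Since $B''=(4\eta^2-2\eta')B\le4\eta^2B$, we have $[\beta,B\beta]_1\ge\int B\big(\beta'^2+(1-2\eta^2)\beta^2\big)$, and likewise for $\alpha$. Completing the squares in $\beta$ and $\beta'$ gives
\[
I_1\ge\int B\Big[\Big(\frac32-\frac54\theta-\frac{9\eta^2}{4(1-2\eta^2)}\Big)\alpha'^2+\Big(\frac32-\frac58\theta-\frac{21}4\eta^2\Big)\alpha^2\Big].
\]
Both coefficients decrease in $\theta$ and in $\eta$. On the intervals $[0,\frac12]$, $[\frac12,4]$ and $[4,\infty)$, the pair $(\theta,\eta)$ is bounded above by $(1,0.271)$, $(0.787,0.385)$ and $(0.246,0.5)$, respectively. Both coefficients are positive at these three pairs, so $I_1\ge0$.

\subsection{The second-order form}
Put $\chi=\sqrt BX$ and $\phi=\sqrt BY$. Define $S\phi=V\phi-\phi''$ and $T\phi=2\eta\phi'+\eta'\phi$. Then
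\[
[X,BY]_2=\int(S\chi-T\chi)(S\phi+T\phi).
\]
Taking equal arguments and integrating by parts,
\begin{equation}
[Y,BY]_2=\int\big[\phi''^2+(2-6\eta^2)\phi'^2+(V^2+3\eta'^2+4\eta\eta'')\phi^2\big].
\label{eq:diag}
\end{equation}

\subsubsection{Elimination of $Y$}
Let $s_\pm=V\phi\pm\phi''$, so that $\phi=(s_++s_-)/(2V)$. Put $\kappa=\eta^2/V$ and $P=(1-\kappa)s_-^2+\kappa s_+^2$. One more integration by parts turns (\ref{eq:diag}) into
\[
[Y,BY]_2=\int\big[P-(3\eta'^2+2\eta\eta'')\phi^2\big].
\]
By the Cauchy--Schwarz inequality, $P\ge4\eta^2(1-2\eta^2)\phi^2\ge\frac7{32}\phi^2$. By (\ref{eq:eta}), $3\eta'^2+2\eta\eta''\le\frac1{192}$. Hence
\begin{equation}
[Y,BY]_2\ge\tfrac{41}{42}\int P .
\label{eq:coercive}
\end{equation}

For the mixed term we use the two identities
\begin{align*}
\int(S\chi\,T\phi+T\chi\,S\phi)&=\int\big[4\eta'\chi'\phi'+(4\eta^2\eta'-\eta''')\chi\phi\big],\\
\int\eta'\chi'\phi'&=\int\big[-\eta'\chi\phi''+\eta''\chi'\phi+\eta'''\chi\phi\big].
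\end{align*}
They give
\begin{equation}
[X,BY]_2-[Y,BX]_2=2\int(S\chi\,T\phi-T\chi\,S\phi)
=\int\big[(\varepsilon-8\eta\chi')s_-+(\varepsilon-4\eta'\chi)s_+\big],
\label{eq:mixed}
\end{equation}
where $\varepsilon=\big(8\eta''\chi'+(8\eta^2\eta'+6\eta''')\chi\big)/(2V)$. By (\ref{eq:eta}),
\[
|\varepsilon|\le\frac{0.08|\chi'|+(\eta^2/3+1/40)|\chi|}{2V}\le\eta\,(0.18|\chi'|+0.15|\chi|).
\]

Let $\omega=\eta^2/(1-\kappa)=\eta^2+\eta^4/(1-2\eta^2)$ and $\lambda=1/(6\eta)+0.15$. Combine (\ref{eq:coercive}) and (\ref{eq:mixed}) and complete the squares in $s_\pm$. The terms of $I_2$ that contain $Y$ are then at least
\[
-\frac{42}{41}\cdot\frac9{16}\int\Big[\omega\,(8.18|\chi'|+0.15|\chi|)^2+V(\lambda|\chi|+0.18|\chi'|)^2\Big].
\]
Expand the squares and use $2|\chi\chi'|\le\chi^2+\chi'^2$. The coefficient of $-\chi'^2$ is at most $39.3\,\omega+0.1$. The coefficient of $-\chi^2$ is at most $0.721\,\omega+0.577\,V(\lambda^2+0.18\lambda)$. This last expression is convex in $\eta\in[\frac14,\frac12]$ and is below $\frac12$ at both endpoints. Therefore
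\begin{equation}
[Y,BY]_2+\tfrac32\big([X,BY]_2-[Y,BX]_2\big)\ge-\int\big[(39.3\,\omega+0.1)\chi'^2+\tfrac12\chi^2\big].
\label{eq:t1}
\end{equation}

\subsubsection{The terms in $X$}
By (\ref{eq:diag}) and (\ref{eq:eta}),
\begin{equation}
\tfrac32[X,BX]_2\ge\int\big[\tfrac32\chi''^2+(3-9\eta^2)\chi'^2+(\tfrac32V^2-0.03)\chi^2\big].
\label{eq:t2}
\end{equation}
Let $q=\eta^2+\eta'$. Then $\sqrt BX'=\chi'+\eta\chi$ and $\sqrt BX''=\chi''+2\eta\chi'+q\chi$. Integrating by parts with (\ref{eq:theta}),
\begin{align*}
\int KX'^2&=\int\theta\big[\chi'^2+(\eta-q)\chi^2\big],\\
\int KX''^2&=\int\theta\big[\chi''^2+(2\eta-2\eta^2-4\eta')\chi'^2+\big(q(q+1-2\eta)-2(1-\eta)q'+q''\big)\chi^2\big],\\
\int K(rX'-X)^2&=\int\theta\big[r^2\chi'^2+\big(r^2(\eta-q)-2r\eta+2-r\big)\chi^2\big].
\end{align*}
From (\ref{eq:eta}) we get $\frac7{48}\le\eta-q\le\frac14$ and $2\eta-2\eta^2\le\frac12$. We also get
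\[
q(q+1-2\eta)=(\eta^2+\eta')\big((1-\eta)^2+\eta'\big)\le0.091,\qquad -2(1-\eta)q'\le0.015,\qquad q''\le0.008 .
\]
It follows that
\begin{equation}
\int K\big(\tfrac54X''^2+\tfrac12X'^2+\tfrac12X^2\big)\le\int\theta\big[\tfrac54\chi''^2+1.125\,\chi'^2+0.77\,\chi^2\big].
\label{eq:t3}
\end{equation}
Using $2r\eta\theta=1-\theta$, the last integral in $I_2$ is at least
\begin{equation}
\int\big[0.92\,r^2\theta\chi'^2+\big(\theta\,(0.329r^2-0.14r+3.54)-0.92\big)\chi^2\big].
\label{eq:t4}
\end{equation}

Put $F(\eta)=9\eta^2+39.3\,\omega$. Combining (\ref{eq:t1})--(\ref{eq:t4}) gives $I_2\ge\int(a_2\chi''^2+a_1\chi'^2+a_0\chi^2)$, where
\begin{align*}
a_2&=1.5-1.25\,\theta,\\
a_1&=2.9-F(\eta)+\theta\,(0.92r^2-1.125),\\
a_0&=1.5V^2-1.45+\theta\,(0.329r^2-0.14r+2.77).
\end{align*}

\subsubsection{Positivity}
The coefficient $a_1$ can be negative, and we compensate for it with the other two. Let
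\[
m(r)=\min\{0.78+0.25r,\ 0.86+0.09r,\ 1.58\}.
\]
This function is concave, with corners at $r=\frac12$ and $r=8$. Since $a_2>0$, we have $a_2\chi''^2\ge-2m\chi\chi''-m^2\chi^2/a_2$. Concavity of $m$ gives $-\int2m\chi\chi''\ge\int2m\chi'^2$. So
\[
I_2\ge\int(G_1\chi'^2+G_0\chi^2),\qquad G_1=a_1+2m,\qquad G_0=a_0-m^2/a_2 .
\]
We finish by showing that the elementary functions $G_1$ and $G_0$ are positive. Table \ref{tab:G} lists their values at eleven points.

\begin{table}[h]
\centering
\caption{Values of $\eta$ and $\theta$ (rounded) and lower bounds for $G_1$ and $G_0$.}
\label{tab:G}
\begin{tabular}{|c|ccccccccccc|}
\hline
$r$&0&0.5&1&1.5&2&3&4&5&6&7&8\\
\hline
$\eta$&.2500&.2707&.2910&.3103&.3283&.3595&.3843&.4034&.4179&.4290&.4377\\
$\theta$&1&.7869&.6321&.5179&.4323&.3167&.2454&.1987&.1663&.1427&.1250\\
\hline
$G_1$&.14&.21&.24&.27&.29&.29&.32&.46&.74&1.15&1.68\\
$G_0$&.20&.44&.40&.32&.26&.21&.22&.27&.34&.42&.50\\
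\hline
\end{tabular}
\end{table}

Between consecutive points of the table, $m$ is linear and $a_2$ is concave and positive, so $m^2/a_2$ is convex. On $[\frac14,\frac12]$ the function $F$ is convex and increasing, with $F'\le108$. By (\ref{eq:eta}), $(V^2)''\le0.015$. Using also $r\theta=1-e^{-r}$ and (\ref{eq:theta}), we obtain on each such interval
\[
G_1''\le1.08+0.92(2-r)e^{-r},\qquad
G_0''\le0.023+\big(0.329(2-r)+0.14\big)e^{-r}+\tfrac{2.77}3 .
\]
Both bounds are below $3$ for $r\le2$ and below $1.1$ for $r\ge2$. The correction in (\ref{eq:chord}) is therefore less than $0.1$ on the intervals in $[0,2]$, and less than $0.14$ on those in $[2,8]$. By Table \ref{tab:G}, both functions are positive on $[0,8]$.

For $r\ge8$ we have $m=1.58$ and $a_2\ge1.343$, so
\[
G_0\ge\tfrac{27}{32}-1.45+0.999\,(0.329\cdot8-0.14)-1.86>0 .
\]
Also $G_1=6.06+\theta\,(0.92r^2-1.125)-F(\eta)$, and both $\theta\,(0.92r^2-1.125)$ and $F(\eta)$ increase with $r$. On $[8,10]$, $[10,14]$ and $[14,\infty)$, the first is at least $7.2$, $9.0$ and $12.7$, and the second is at most $12.6$, $13.7$ and $17$, respectively. Thus $G_1>0$ there as well. This proves $I_2\ge0$ and the lemma. \hfill$\square$

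\end{document}
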